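# On the Convergence of the Distributed Block Proximal Method under Arbitrary Update Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Distributed Block Proximal Method has been analyzed for agents that wake up and choose blocks at random. We study it on smooth strongly convex problems when the only requirement is that each agent update each block infinitely often. The outcome is decided by the communication graph. Call a graph *circular* if its nodes can be placed on a circle, not all at one point, so that every edge turns counterclockwise by less than half a turn. On a graph that is not circular, a small constant stepsize gives linear convergence under every schedule, without diagonal dominance of the Hessians. On a circular graph, a fixed three-block quadratic problem diverges under some periodic schedule for every sufficiently small stepsize. The admissible stepsize is exponentially small in the number of blocks, and a two-agent example shows that this cannot be avoided.

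## 1 Introduction

This paper asks whether the Distributed Block Proximal Method of Farina and Notarstefano [1, 2] needs its randomness. In that method an active agent averages the estimates of its neighbors, updates one block and broadcasts that block. The analysis in [1, 2] takes activations and block choices to be independent and identically distributed. Choices driven by load, channel availability or the iterates themselves need not be of this kind, and an agent may neglect a block for an arbitrarily long time.

Existing results without randomness restrict either the schedule or the block structure. Block-wise gradient tracking [3] requires every block to be selected within a bounded window. Wu, Liu, Magnússon and Johansson [4] allow arbitrary schedules and delays, but their agents update whole vectors. Grishchenko, Iutzeler, Malick and Amini [5] allow block updates with delays around a coordinator, for independently drawn blocks. Totally asynchronous block iterations, which also allow unbounded delays, rely on diagonal dominance [6–9]. For the averaging step alone, consensus is known under bounded windows [10, 11] and random activations [12], and it has been characterized for arbitrary products from a compact set of matrices [13].

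Our contribution is an answer for the smooth, unconstrained, Euclidean instance of the method [2, Sections 4.1–4.2], with instantaneous broadcasts as in [1, 2].

- Asynchronous averaging reaches consensus under every fair schedule exactly on the graphs that are not circular (Theorem 1).
- On those graphs, the method converges linearly under every fair schedule, with a stepsize that does not depend on the schedule (Theorem 2).
- On every other graph no such stepsize range exists, already for three blocks (Theorem 3).
- The exponential dependence of the stepsize on the number of blocks is necessary, even at bounded condition number (Theorem 4).

The main difficulty is that one block may move arbitrarily many times between two updates of another. Neither the Lyapunov function of [1] nor the maximum-norm contraction of [4] applies.

Several tools are borrowed. The weighted average in Section 4.1 comes from [10], and its balance identity is analogous to one for rotor walks [14]. Our use of all subsets of blocks is related to Meshulam's boundedness theorem for products of projections [15]. Theorem 3 makes the network reproduce the sign-reversal obstruction of Chazan and Miranker [6]. Turning a vector by projections onto nearby lines, the starting point of Theorem 4, is a classical device (see [16]).

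## 2 Set-up and preliminaries

### 2.1 Notation, definitions and preliminary results

A vector $x\in\mathbb R^n$ has blocks $x_1,\dots,x_B$, and $\nabla_\ell$ is the gradient with respect to block $\ell$. Block $\ell$ of agent $i$'s vector $x_i$ is $x_{i,\ell}$. For a collection $\mathbf x$ of agents' vectors, $|\mathbf x|=\max_i\|x_i\|$. For a set $S$ of blocks, $x_{-S}$ collects the blocks outside $S$.

For a stochastic matrix $M$, let $\tau(M)=1-\min_{a,b}\sum_j\min(M_{aj},M_{bj})$. This coefficient is submultiplicative, and $M$ multiplies the diameter of a collection of vectors by at most $\tau(M)$ [17].

**Lemma 1.** *Let $F$ be $\mu$-strongly convex with $1$-Lipschitz gradient and $\min F=F(0)=0$. Let $z^S$ minimize $F$ among the points that agree with $z$ outside $S$. Put $F_S(z)=F(z^S)$ and $g=\nabla F(z^S)$. Then*
$$\tfrac\mu2\|u^S-z^S\|^2\le F_S(u)-F_S(z)-\langle g,u-z\rangle\le\tfrac12\|(u-z)_{-S}\|^2. \tag{1}$$
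*Moreover:*

*(i) $\frac\mu2\|z-z^S\|^2\le F(z)-F_S(z)$;*

*(ii) $\|g_\ell\|^2\ge2\mu\,(F_S(z)-F_{S\cup\{\ell\}}(z))$ for $\ell\notin S$;*

*(iii) $2\mu F_S(z)\le\|g\|^2\le\|z\|^2$.*

*Proof.* The blocks of $g$ in $S$ vanish. Strong convexity at $z^S$ gives (i) and the left side of (1). Smoothness, applied to the point that agrees with $z^S$ on $S$ and with $u$ elsewhere, gives the right side. Taking $u=z^{S\cup\{\ell\}}$ and $u=0$ on the left gives (ii) and the first part of (iii). Taking $u=z-g$ on the right gives $\|g\|^2\le2F_S(z)\le\|z\|^2$. ∎

### 2.2 Distributed optimization set-up

A network of $N\ge2$ agents seeks the minimizer $x^\star$ of $\sum_{i=1}^Nf_i(x)$ over $\mathbb R^n$.

**Assumption 1** (Problem structure). Each $f_i$ is $m$-strongly convex with $L$-Lipschitz gradient. We write $\kappa=L/m$.

**Assumption 2** (Communication structure).

(A) The directed graph $\mathcal G$ on $\mathcal V=\{1,\dots,N\}$ is strongly connected and has all self-loops.

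(B) The matrix $W$ is doubly stochastic, and $w_{ij}>0$ exactly when $(j,i)$ is an edge. Its smallest positive entry is $\eta$.

**Definition 1.** The graph $\mathcal G$ is *circular* if there are angles $\theta_1,\dots,\theta_N$, not all equal modulo $2\pi$, such that
$$\theta_i-\theta_j\in[0,\pi)\pmod{2\pi}\qquad\text{for every edge }(j,i).$$

Directed rings with $N\ge3$ are circular. Undirected graphs are not, since a two-way link forces equal angles.

Inside a half-open half circle, the angle cannot decrease along an edge. This shows that some graphs without two-way links are not circular either. On $\mathbb Z_7$ with edges from $j$ to $j+1$, $j+2$ and $j+4$, those three nodes lie in a half-open half circle and form a directed triangle. Hence $\theta_{j+1}=\theta_{j+2}$ for every $j$.

## 3 The method under an arbitrary schedule

Let $\mathcal A_\ell(t)\subseteq\mathcal V$ be the set of agents that update block $\ell$ at iteration $t$. With stepsize $\alpha$, the method is
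$$y_i(t)=\sum_jw_{ij}x_j(t),\qquad
x_{i,\ell}(t+1)=\begin{cases}y_{i,\ell}(t)-\alpha\nabla_\ell f_i(y_i(t)),&i\in\mathcal A_\ell(t),\\ x_{i,\ell}(t),&\text{otherwise.}\end{cases}\tag{2}$$
Our convergence result lets an agent update several blocks at once. In our counterexamples it updates at most one, as in [1].

**Assumption 3** (Fair schedule). For every $i$ and $\ell$, we have $i\in\mathcal A_\ell(t)$ for infinitely many $t$.

Progress is measured in *epochs*. Let $T_0=0$, and let $T_{k+1}$ be the first time such that every agent has updated every block during $[T_k,T_{k+1})$. Put $k(t)=\max\{k:T_k\le t\}$.

For $\alpha\le1/L$, the synchronous version of (2) contracts $|\cdot|$ by the factor $1-\alpha m$. Its unique fixed point $\mathbf x^\alpha$ is a fixed point under every schedule. We write $y_i^\alpha=\sum_jw_{ij}x_j^\alpha$.

As for ordinary decentralized gradient descent [18], $x_i^\alpha=x^\star+O(\alpha)$. Indeed, the contraction gives $\|x_i^\alpha-x^\star\|\le\max_j\|\nabla f_j(x^\star)\|/m$. The equations $x_i^\alpha-y_i^\alpha=-\alpha\nabla f_i(y_i^\alpha)$ then show that the agents differ by $O(\alpha)$ and that $\sum_i\nabla f_i(y_i^\alpha)=0$. Strong convexity gives the claim.

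## 4 Algorithm analysis and convergence rate

We first decide when the averaging step reaches consensus under all fair schedules. We then show that this property suffices for linear convergence. Assumption 2 holds throughout.

### 4.1 Reaching consensus

For $U\subseteq\mathcal V$, let $W_U$ have the rows of $W$ on $U$ and the rows of $I$ elsewhere. For $U\ne\mathcal V$, the principal submatrix $W_{UU}$ has spectral radius below one, so $H_U=\lim_pW_U^p$ exists. The vector $x'=H_Ux$ is the unique solution of
$$x'_i=x_i\quad(i\notin U),\qquad x'_i=(Wx')_i\quad(i\in U).\tag{3}$$

A *word* is a finite sequence of subsets of $\mathcal V$, called letters. Its matrix is the product of the corresponding matrices $W_U$, with later factors on the left. A *round on $U$* is a word whose letters have union $U$, while those of no proper prefix do. A round on $\mathcal V$ is simply called a round.

Call a word with matrix $M$ *$\delta$-good* if the following holds for each agent $v$ occurring in it. There is a product $H$ of matrices $H_U$, with $v$ in one of the sets $U$, such that $M_{ij}\ge\delta$ whenever $H_{ij}>0$.

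**Lemma 2.** *There is $\delta>0$, depending only on $W$, such that every round is $\delta$-good.*

*Proof.* A single letter is $\eta$-good, by taking $H=H_{\{v\}}$. Concatenating a $\delta$-good word and a $\delta'$-good word gives a $\delta\delta'$-good word.

We show by induction that a word whose letters have union $U$, with $|U|=u<N$, is $\delta_u$-good. Here $\delta_0=1$ and $\delta_u=(\eta\delta_{u-1})^N$. Cut the word into successive rounds on $U$ and a remainder. Each such round is a word on a smaller set followed by one letter, and the remainder is a word on a smaller set. If there are fewer than $N$ rounds on $U$, the claim follows by concatenation.

Otherwise take $H=H_U$. Its rows outside $U$ agree with those of $M$. If $i\in U$ and $H_{ij}>0$, then $j\notin U$ and there is a simple path from $j$ to $i$ whose other nodes lie in $U$. Follow this path backwards in time, leaving each node at its most recent update. This takes fewer than $N$ rounds and contributes at least $\eta^N$ to $M_{ij}$.

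Finally, a round is a word on a proper subset followed by one letter, so $\delta=\eta\delta_{N-1}$ works. ∎

Call a sequence of proper subsets of $\mathcal V$ a *sweep* if it covers $\mathcal V$.

**Lemma 3.** *Let $H=H_{U_p}\cdots H_{U_1}$, where $U_1,\dots,U_p$ is a concatenation of $N2^N$ sweeps. If two rows of $H$ have disjoint supports, then $\mathcal G$ is circular.*

*Proof.* Let $x(0)$ equal $1$ on the support of one of these rows and $-1$ elsewhere, and let $x(s)=H_{U_s}x(s-1)$. Then $x(s)\in[-1,1]^N$. The vector $x(p)$ takes both values $\pm1$, and hence so does every $x(s)$.

Let $\chi_i(s)$ be the most recent value in $\{\pm1\}$ taken by $x_i$. Each $\chi(s)$ is nonconstant. Say that $i$ *flips* when $\chi_i$ changes, and that an edge is *cut* when its ends have different signs. By (3), if $i\in U_s$ and $|x_i(s)|=1$, all in-neighbors of $i$ have the value $x_i(s)$. In particular:

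(a) after $i$ flips, no edge into $i$ is cut.

Some node flips in any $N$ consecutive sweeps. Otherwise choose $j$ with $\chi_j=-1$ throughout them. By induction, after $d$ of these sweeps no node within directed distance $d$ from $j$ has the value $1$. For $d=N-1$ this is a contradiction. The pigeonhole principle therefore gives $s_1<s_2$ with $\chi(s_1)=\chi(s_2)$ and a flip in between.

Consider the total weight of the cut edges when a set $A$ flips. By (a), all edges entering $A$ pass from cut to uncut. The edges leaving $A$ change status, and by double stochasticity they have the same total weight as those entering $A$. No other edge changes. Thus the cut weight never increases, and so it is constant on $[s_1,s_2]$. On this interval, it follows that:

(b) if $j$ flips and its out-neighbor $i$ does not, then $(j,i)$ was uncut just before.

A node that flips in $(s_1,s_2]$ flips at least twice, so by (b) its out-neighbors flip too. Hence all nodes flip. Let $t_i\in(s_1,s_2]$ be the first flip time of $i$.

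If $(j,i)$ is uncut at $s_1$, then (a) gives $t_j\le t_i$. If it is cut, then (a) and (b) give $t_i<t_j$. Define
$$\theta_i=\frac{\pi t_i}{s_2-s_1}+\frac\pi2\,(1-\chi_i(s_1)).$$
Modulo $2\pi$, the difference $\theta_i-\theta_j$ lies in $[0,\pi)$ on uncut edges and in $(0,\pi)$ on cut edges. Cut edges exist, so $\mathcal G$ is circular. ∎

**Theorem 1.** *The following are equivalent.*

*(i) $\mathcal G$ is not circular.*

*(ii) There is $K$ such that every word containing $K$ consecutive rounds has a matrix $M$ with $\tau(M)\le1/2$.*

*(iii) The iteration $x(t+1)=W_{U(t)}x(t)$ converges to consensus whenever every agent lies in infinitely many $U(t)$.*

*Proof.* Assume (i). Apply Lemma 2 to $N^22^N$ consecutive rounds, letting $v$ cycle through $\mathcal V$. This produces a matrix $H$ as in Lemma 3, any two rows of which have a common positive entry. Hence the matrix of these rounds has $\tau\le1-\delta^{N^22^N}$. Submultiplicativity gives (ii), and (ii) implies (iii).

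Now suppose that $\mathcal G$ is circular. For $\psi\in\mathbb R$, define
$$\chi_i(\psi)=\begin{cases}1,&\psi-\theta_i\in[0,\pi)\pmod{2\pi},\\-1,&\text{otherwise,}\end{cases}\qquad U(\psi)=\{i:\theta_i\equiv\psi\pmod\pi\}.\tag{4}$$
By strong connectivity, the angles neither lie in one half-open half circle nor all agree modulo $\pi$. So $\chi(\psi)$ is nonconstant and $U(\psi)\ne\mathcal V$. As the parameter reaches $\psi$, exactly the nodes of $U(\psi)$ change sign, and Definition 1 gives
$$\chi_j(\psi)=\chi_i(\psi)\qquad\text{for every edge }(j,i)\text{ with }i\in U(\psi).\tag{5}$$
By (3), $H_{U(\psi)}\chi(\psi^-)=\chi(\psi)$. Let $\psi\to\infty$, and replace each successive $H_U$ by a power of $W_U$ so that the errors sum to less than $1/2$ in the maximum norm. The resulting fair iteration stays within $1/2$ of the nonconstant vectors $\chi(\psi)$ at the corresponding times. So (iii) fails. ∎

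For the rest of Section 4, let Assumptions 1 and 3 hold, let $\mathcal G$ be non-circular, and let $\gamma=\alpha L\le1$ and $\mu=1/\kappa$. Define
$$F_i(u)=\frac{f_i(y_i^\alpha+u)-f_i(y_i^\alpha)-\langle\nabla f_i(y_i^\alpha),u\rangle}{L},\qquad F=\frac1N\sum_iF_i.$$
These functions satisfy the hypotheses of Lemma 1. The errors $x_i-x_i^\alpha$ obey (2) with costs $F_i$ and stepsize $\gamma$. In the proofs of this section, $x_i$ and $y_i$ denote errors, and constants in $O(\cdot)$ depend only on $W$.

By Theorem 1, $W_{\mathcal A_\ell(t')}\cdots W_{\mathcal A_\ell(t)}$ converges as $t'\to\infty$ to $\mathbf 1p_\ell(t)^\top$, for a probability vector $p_\ell(t)$. We have $p_\ell(t)^\top=p_\ell(t+1)^\top W_{\mathcal A_\ell(t)}$. Put
$$z_\ell(t)=\sum_ip_{i,\ell}(t)x_{i,\ell}(t),\qquad q_{i,\ell}(t)=\begin{cases}p_{i,\ell}(t+1),&i\in\mathcal A_\ell(t),\\0,&\text{otherwise.}\end{cases}$$
Then $\|z(t)\|\le\sqrt N|\mathbf x(t)|$, and
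$$z_\ell(t+1)=z_\ell(t)-\gamma\sum_iq_{i,\ell}(t)\nabla_\ell F_i(y_i(t)).\tag{6}$$
Let $d(t)=\max_i\|x_i(t)-z(t)\|$. The next lemma shows in particular that all agents have almost the same cumulative influence on a block, however unequal their update counts are.

**Lemma 4.** *For $s<t$, let $Q_{i,\ell}=\sum_{s\le s'<t}q_{i,\ell}(s')$ and $Q_\ell=\sum_iQ_{i,\ell}$. Then:*

*(i) $Q_{i,\ell}=Q_\ell/N+O(1)$;*

*(ii) $Q_\ell\ge k(t)-k(s)-1$;*

*(iii) if $|\mathbf x(s')|\le R$ for all $s'<t$, then*
$$d(t)\le C_0\big(2^{-k(t)/K}|\mathbf x(0)|+\sqrt B\,\gamma R\big),$$
*where $C_0\ge\sqrt N$ depends only on $W$.*

*Proof.* (i) Summing the recursion for $p_\ell$ gives
$$(W^\top-I)(Q_{i,\ell})_{i}=p_\ell(s)-p_\ell(t).$$
The right side is bounded, and the kernel of $W^\top-I$ is spanned by $\mathbf 1$.

(ii) If $i\notin\mathcal A_\ell(s')$, then $p_{i,\ell}(s')\ge p_{i,\ell}(s'+1)$. So at the last update of $(i,\ell)$ in epoch $[T_k,T_{k+1})$, we have $q_{i,\ell}\ge p_{i,\ell}(T_{k+1})$. Each epoch therefore contributes at least $1$ to $Q_\ell$.

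(iii) Treat the gradient terms of block $\ell$ as inputs of norm at most $\gamma R$, and cut its schedule into rounds. Within a round, some agent $v$ is idle until the last step. Let $h\ge0$ solve $h_v=0$ and $h_i=1+(Wh)_i$ for $i\ne v$. By induction, the response of agent $i$ to that round's inputs has norm at most $\gamma Rh_i$ before the last step. It is therefore $O(\gamma R)$ throughout the round.

By Theorem 1(ii), the diameter of this response halves every $K$ subsequent rounds. So does that of the response to the initial condition. At least $k(t)$ rounds are complete at time $t$. Hence the diameter of block $\ell$ is at most $2^{-\lfloor k(t)/K\rfloor}$ times its initial value, plus $O(\gamma R)$. Taking the Euclidean norm over the blocks gives (iii). ∎

### 4.2 Reaching optimality

Put $\beta=(51\kappa)^2$. The following lemma is the core of the analysis. Its proof keeps each partial minimum $F_S$ below its own barrier. When $F_S$ is close to its barrier, the blocks in $S$ are nearly optimized, while every other block has a gradient large enough to dominate the errors.

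**Lemma 5.** *There is $C_1\ge1$, depending only on $W$, with the following property. Let $T\le\infty$ and $\omega>0$. Suppose that $|\mathbf x(t)|\le R$ and $d(t)^2\le\omega$ for $t<T$, and that $\omega\ge C_1\gamma R^2$. Then, for $t\le T$,*
$$F(z(t))\le e^{-\gamma\mu k(t)}F(z(0))+\beta^B\omega.\tag{7}$$

*Proof.* Let $c_j=\beta^j\omega$ and $v(t)=e^{-\gamma\mu k(t)}F(z(0))$. For each set $S$ of blocks, define
$$E_S(t)=F_S(z(t))-v(t)+c_{|S|}-c_B.$$
We show that $E_S(t)\le\omega$ for all $S$ and $t\le T$. The case $S=\emptyset$ is (7).

We have $E_S(0)\le0$ and $\|z(t)\|=O(R)$. By (6), one iteration moves $z$ by $O(\gamma R)$, so it increases $E_S$ by at most $O(\gamma R^2)$.

Suppose that the claim first fails at time $t^*$, for a set $S$ with $j=|S|$. Then $j<B$, since $E_S=-v\le0$ for the full set. Let $s^*$ be the smallest time such that $E_S>0$ on $[s^*,t^*]$. Then $E_S(s^*)=O(\gamma R^2)$.

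On $[s^*,t^*)$ we have $E_S>0$, while $E_{S'}\le\omega$ for every $S'$. Comparing $S$ with $\emptyset$ and with $S\cup\{\ell\}$ gives, at $z(t)$,
$$F-F_S\le c_j,\qquad F_S-F_{S\cup\{\ell\}}\ge(\beta-2)c_j\quad(\ell\notin S),\qquad F_S\ge v(t).$$
Let $r=\sqrt{2\kappa c_j}$. Lemma 1 yields, on this interval,
$$\|z-z^S\|\le r,\qquad\|\nabla_\ell F(z^S)\|\ge50r\quad(\ell\notin S),\qquad\|\nabla F(z^S)\|^2\ge2\mu v(t).\tag{8}$$

Let $r'=r/\sqrt\kappa\ge\sqrt{2\omega}$. Cut $[s^*,t^*]$ into consecutive segments $[s,t]$, each ending as soon as $\|(z(t)-z(s))_{-S}\|>r'$ or $t=t^*$. Fix one segment, and write
$$g=\nabla F(z^S(s)),\qquad\Delta=(z(t)-z(s))_{-S}.$$
For $s'\in[s,t)$, inequality (1) gives $\|z^S(s')-z^S(s)\|\le r$. With (8) and $d(s')\le r$, this gives $\|y_i(s')-z(s)\|\le4r$. Also $\|\nabla F(z(s))-g\|\le r$.

Sum (6) over the segment and apply Lemma 4(i) to the gradients $\nabla_\ell F_i(z(s))$. For $\ell\notin S$ we obtain
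$$\Delta_\ell=-\gamma Q_\ell\,(g_\ell+e_\ell)+b_\ell,\qquad\|e_\ell\|\le5r\le\tfrac1{10}\|g_\ell\|,\qquad\|b\|=O(\gamma R).$$
For $C_1$ large, both $\|b\|$ and a single step of $z$ are at most $r'/2$. Put $P=\gamma\sum_{\ell\notin S}Q_\ell\|g_\ell\|^2$. By (8),
$$\|\Delta\|\le\frac P{40r}+\|b\|,\qquad\|\Delta\|\le2r.\tag{9}$$
Since $r\le\|g\|=O(R)$, inequality (1) gives
$$F_S(z(t))-F_S(z(s))\le-\tfrac9{10}P+\|g\|\|b\|+r\|\Delta\|\le-\tfrac34P+O(\gamma R^2).$$
Lemma 4(ii) and (8) give $P\ge2\gamma\mu v(s)(k(t)-k(s)-1)$. Hence
$$v(s)-v(t)\le\gamma\mu v(s)(k(t)-k(s))\le\tfrac12P+O(\gamma R^2).$$
Adding the last two estimates,
$$E_S(t)-E_S(s)\le-\tfrac14P+O(\gamma R^2).$$

On every segment except possibly the last, $\|\Delta\|>r'$, so (9) gives $P\ge20rr'\ge40\omega$. For $C_1$ large, $E_S$ decreases over these segments. Over the last one it increases by at most $O(\gamma R^2)$. Thus $E_S(t^*)\le O(\gamma R^2)\le\omega$, a contradiction. ∎

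We can now prove the convergence result, stated for the original iterates.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\mathcal G$ be non-circular. There are $c,C>0$, depending only on $W$, such that if*
$$0<\alpha L\le c\,(51\kappa)^{-2B-3},$$
*then for every initial condition and every $t$,*
$$|\mathbf x(t)-\mathbf x^\alpha|\le C\,(51\kappa)^{B+2}\,e^{-\alpha mk(t)/4}\,|\mathbf x(0)-\mathbf x^\alpha|.$$

*Proof.* We work with the errors again, and may assume $X=|\mathbf x(0)|>0$. Put $\Gamma=\sqrt{2\kappa\beta^B}\ge\sqrt B$. The hypothesis makes $\gamma\kappa^2\Gamma^2$ smaller than any prescribed constant depending on $W$. Inequality (7) implies
$$\|z(t)\|\le\sqrt{\kappa N}\,e^{-\gamma\mu k(t)/2}|\mathbf x(0)|+\Gamma\sqrt\omega.\tag{10}$$

*Boundedness.* Let $R=5C_0\Gamma X$, and suppose that $|\mathbf x(t)|$ first exceeds $R$ at time $T$. Lemma 4(iii) gives $d(t)\le2C_0X$ for $t\le T$. Lemma 5 applies with $\omega=4C_0^2X^2$, and so
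$$|\mathbf x(T)|\le\sqrt{\kappa N}X+2C_0\Gamma X+2C_0X\le R.$$
This is a contradiction, so $|\mathbf x(t)|\le R$ for all $t$.

*Decay.* Let
$$a=2\sqrt{\kappa N},\qquad k_0=\lceil K\log_2(1/\gamma)\rceil,\qquad k_1=\Big\lceil\frac{6\ln a}{\gamma\mu}\Big\rceil.$$
Suppose that $|\mathbf x(t)|\le R'$ for all $t\ge T_k$. Lemma 4(iii), started at $T_k$, gives
$$d(t)\le2C_0\sqrt B\gamma R'\le\sqrt{C_1\gamma}\,R'\qquad(t\ge T_{k+k_0}).$$
Apply (10) from $T_{k+k_0}$, with $\omega=C_1\gamma R'^2$. For $t\ge T_{k+k_0+k_1}$,
$$|\mathbf x(t)|\le\big(\tfrac12a^{-2}+2\Gamma\sqrt{C_1\gamma}\big)R'\le a^{-2}R'.$$
For $c$ small we have $k_0+k_1\le8\ln a/(\gamma\mu)$. Iterating gives $|\mathbf x(t)|\le a^2Re^{-\gamma\mu k(t)/4}$. Since $\gamma\mu=\alpha m$, this is the claim. ∎

The exponent $\alpha m/4$ per epoch does not depend on the network. For small stepsizes it is within a factor of about four of the synchronous exponent. The bound holds along every fair trajectory, so it also covers schedules chosen from the iterates.

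**Remark 1.** Local stepsizes $\alpha_i$, as in [1], are covered by taking $\alpha=\max_i\alpha_i$ and replacing $f_i$ with $(\alpha_i/\alpha)f_i$. The limit then approximates the minimizer of $\sum_i\alpha_if_i$.

## 5 Examples of divergence

We show that the restrictions in Theorem 2 on the graph and on the stepsize are both needed. The costs below are quadratic and the blocks are scalar, so (2) is linear.

We allow operations defined as the limit of repeating a finite group of updates. Suppose that a finite composition of operations has spectral radius above one. By continuity, the same is true when each limit is replaced by sufficiently many repetitions. This gives a periodic schedule and an initial condition with unbounded iterates.

### 5.1 Circular networks

**Theorem 3.** *Let Assumption 2 hold with $\mathcal G$ circular. On $\mathbb R^3$, let*
$$f_1(x)=\tfrac12\|x\|^2+N\langle\mathbf 1,x\rangle^2,\qquad f_i(x)=\tfrac12\|x\|^2\quad(i\ne1).$$
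*For every sufficiently small $\alpha>0$, some periodic fair schedule and initial condition give unbounded iterates.*

*Proof.* Rotate the angles so that $\theta_1=0$, and use the notation (4). Let $U_1,\dots,U_\nu$ be the nonempty sets $U(\psi)$ for $\psi\in(0,\pi]$, in order. They partition $\mathcal V$, with $\nu\ge2$ and $1\in U_\nu$.

To *settle* $U_s$ in a block, let its agents update that block repeatedly, and take the limit. The limit exists and is continuous in $\alpha$ near $0$, because $W_{U_sU_s}$ has spectral radius below one.

Give each block a phase $\psi$. Between the following operations it is a multiple of $\pi$, and we call $\sigma=\cos\psi$ the sign of the block.

- To *advance* a block, increase its phase by $\pi$, settling $U_1,\dots,U_\nu$ as the corresponding angles are reached.
- To *refresh* a block, settle $U_\nu$ again without changing the phase.

Describe block $\ell$ by the vector $r^\ell$ with entries $\chi_i(\psi)x_{i,\ell}$, at its current phase. By (5), settling $U_s$ leaves the other entries unchanged and solves
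$$r^\ell_i=(Wr^\ell)_i-\alpha g_i\qquad(i\in U_s).\tag{11}$$
Here $g_i=(Wr^\ell)_i$ for $i\ne1$, and
$$g_1=(1+2N)(Wr^\ell)_1+2N\sum_{k\ne\ell}\sigma_\ell\sigma_k(Wr^k)_1.$$

Number the blocks modulo 3. At step $n=1,2,\dots$, advance block $n$ and then refresh block $n-1$. Choose the initial phases so that block $n$ has sign $(-1)^n$ after its advance at step $n$. At every refresh, both other blocks then have the sign opposite to that of the refreshed block.

List the blocks from the most recently advanced to the least. By symmetry, every step is then the same linear map $T(\alpha)$ on $\mathbb R^{3N}$. With $H=H_{U_\nu}\cdots H_{U_1}$,
$$T(0)(a,b,c)=(Hc,\;H_{U_\nu}a,\;b).$$
A fixed vector has $a=b=c=Hc$. Each entry is changed by only one factor of $H$, so $Hc=c$ implies $Wc=c$, and $c$ is constant. Since $T(0)$ is stochastic, its eigenvalue $1$ is therefore simple. For small $\alpha$, $T(\alpha)$ has a real eigenvalue $\lambda$ and an eigenvector tending to $1$ and $\mathbf 1$, respectively, as $\alpha\to0$.

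Start from this eigenvector. Follow one block from a refreshed state $r$ to its next refreshed state $r'=\lambda^3r$. Use (11) from the advance for $i\notin U_\nu$, and from the refresh for $i\in U_\nu$. Write $j\succ i$ if $j$ belongs to a later set $U_s$ than $i$. Then
$$r'_i=(Wr')_i-\sum_{j\succ i}w_{ij}(r'_j-r_j)-\alpha g_i.$$
Summing over $i$ and using double stochasticity gives
$$(\lambda^3-1)\sum_i\sum_{j\succ i}w_{ij}r_j=-\alpha\sum_ig_i.$$

As $\alpha\to0$, the double sum has a positive limit, because some edge leaves $U_\nu$. Also $g_i\to1$ for $i\ne1$, and $g_1\to1+2N-4N$. Thus $\sum_ig_i\to-N$, and $\lambda>1$ for small $\alpha>0$. Six steps restore all phases modulo $2\pi$ and multiply the state by $\lambda^6>1$. ∎

Uncoupled coordinates extend the example to any $B\ge3$. Theorems 2 and 3 therefore give the following.

**Corollary 1.** *Fix $W$ satisfying Assumption 2, and $B\ge3$. The following are equivalent.*

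*(i) Every problem satisfying Assumption 1 has an interval of stepsizes $(0,\bar\alpha]$ on which (2) converges under all fair schedules.*

*(ii) $\mathcal G$ is not circular.*

### 5.2 Many blocks

The next example combines two ingredients. The first is a sequence of exact block minimizations that reverses a vector with very little loss. The second is a single update by one agent, which produces a gain of order $\alpha$.

For a positive definite quadratic form $q$, let $P_S$ minimize $q$ over the coordinates in $S$, keeping the others fixed. It is a $q$-orthogonal projection. An *$\epsilon$-reversal* of $q$ consists of a vector $v$ with $q(v)=1$ and a product $M$ of maps $P_S$, involving every coordinate, such that $Mv=-(1-\epsilon)v$.

**A four-dimensional form.** On $\mathbb R^4$, with basis $e_0,\dots,e_3$, define
$$G(u,s)=u^2+6(u+s_1+s_2+s_3)^2-\tfrac52(s_1s_2+s_1s_3+s_2s_3).$$
With $\Sigma=s_1+s_2+s_3$, we have
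$$G=u^2+6(u+\Sigma)^2-\tfrac56\Sigma^2+\tfrac54\|s-\tfrac13\Sigma\mathbf 1\|^2.$$
The part in $(u,\Sigma)$ has determinant $1/6$, so $G$ is positive definite.

For $k=1,2,3$, the vector $n_k=e_0-e_k$ satisfies $G(n_k)=1$ and $\langle n_k,e_k\rangle_G=0$. Let $\Pi_w$ be the $G$-orthogonal projection onto the line through $w$, and put
$$R_k(\epsilon)=I-\Pi_{e_k}-(2-\epsilon)\Pi_{n_k}.$$
Consider the vectors
$$\xi^0=(1,-1,1,-1),\quad\xi^1=(-1,1,1,-1),\quad\xi^2=(1,1,-1,-1),\quad\xi^3=-\xi^0.$$
Direct substitution gives
$$G(\xi^k)=\tfrac72,\qquad\langle e_k,\xi^{k-1}\rangle_G=0,\qquad\langle n_k,\xi^{k-1}\rangle_G=(-1)^{k-1}.$$
The self-adjoint contraction $R_k(0)$ exchanges $\xi^{k-1}$ and $\xi^k$. Hence $\xi^0$ is an eigenvector, with eigenvalue $-1$, of both $R_3(0)R_2(0)R_1(0)$ and its $G$-adjoint.

This eigenvalue is simple. An eigenvector $\xi$ loses no norm, so it is orthogonal to $e_k$ when $R_k(0)$ acts. Each factor then reverses $\langle e_0,\cdot\rangle_G$, and adding the three displacements gives $\xi=\langle e_0,\xi\rangle_G(n_1-n_2+n_3)$. A contraction has no nontrivial Jordan block at $-1$.

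The first-order formula for a simple eigenvalue shows that $R_3(\epsilon)R_2(\epsilon)R_1(\epsilon)$ has the real eigenvalue
$$-1+\tfrac27\epsilon\sum_{k=1}^3\langle-\xi^k,\Pi_{n_k}\xi^{k-1}\rangle_G+O(\epsilon^2)=-1+\tfrac67\epsilon+O(\epsilon^2).\tag{12}$$
Its normalized eigenvector $\xi(\epsilon)$ tends to $\sqrt{2/7}\,\xi^0$. Fix $\epsilon_0\in(0,1)$ such that, for $0<\epsilon\le\epsilon_0$, this eigenvalue lies in $(-1,-1+\frac78\epsilon]$ and
$$|u(\xi(\epsilon))|\le\tfrac35,\qquad|\langle e_0,\xi(\epsilon)\rangle_G|\le\tfrac35.\tag{13}$$
Here $u(\xi)$ is the coordinate of $\xi$ along $e_0$.

**Extending a reversal.** Given an $\epsilon$-reversal $(v,M)$ of $q$, put $\lambda(x)=\langle v,x\rangle_q$. Add three coordinates and define
$$q'(x,s)=q(x)-\lambda(x)^2+G(\lambda(x),s).\tag{14}$$
This form is positive definite. We identify the subspace $Z=\{(uv,s)\}$ isometrically with $(\mathbb R^4,G)$. Its orthogonal complement is $\{(x,0):\lambda(x)=0\}$.

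Let *stroke $k$* be the product $M$ with the coordinate $s_k$ added to every set $S$, now minimizing $q'$. We claim that it acts on $Z$ as $R_k(\epsilon)$.

Indeed, the map $\iota$ sending $x$ to $(x,0)-\lambda(x)e_k$ is an isometry from $q$ to $q'$. Its range is $\mathbb Rn_k\oplus Z^\perp$, which is orthogonal to $e_k$, and $\iota(v)=n_k$. Each modified projection acts as $P_S$ on this range, annihilates $e_k$, and fixes the vectors orthogonal to both. This proves the claim.

By (12), if $0<\epsilon\le\epsilon_0$, strokes 1, 2 and 3 form an $\epsilon'$-reversal of $q'$ with vector $\xi(\epsilon)$ and $0<\epsilon'\le\frac78\epsilon$.

**Lemma 6.** *There are absolute constants $p$ and $c,C>0$ such that repeated extension gives, for every $J\ge0$, a form $q_J$ on $\mathbb R^{p+3J}$ with $c\|\cdot\|^2\le q_J\le C\|\cdot\|^2$ and an $\epsilon_J$-reversal with $0<\epsilon_J\le(7/8)^J\epsilon_0$.*

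*Proof.* Let $a_\ell=(\cos(\pi\ell/p),\sin(\pi\ell/p))$ and $q_0(x)=\|\sum_\ell x_\ell a_\ell\|^2+\delta\|x\|^2$. At $\delta=0$, the product $P_{\{p\}}\cdots P_{\{1\}}$ fixes the kernel of $x\mapsto\sum_\ell x_\ell a_\ell$. On the quotient plane it projects successively onto the lines $a_\ell^\perp$, with eigenvalues $0$ and $-\cos^p(\pi/p)$. Taking $p$ large and then $\delta>0$ small gives an $\epsilon$-reversal with $0<\epsilon\le\epsilon_0$. Repeated extension gives the bound on $\epsilon_J$.

It remains to bound $q_J$. Let $s^j$, $\lambda_j$ and $\xi_j$ be the coordinates, functional and eigenvector introduced at level $j$. Put $\zeta_j=(\lambda_{j-1},s^j)$, so that $\lambda_j=\langle\xi_j,\zeta_j\rangle_G$.

By (13), $|\lambda_j|\le\frac35|\lambda_{j-1}|+C\|s^j\|$. Hence $\sum_j\lambda_j^2$ is at most a constant times the squared Euclidean norm of all the variables. The upper bound follows from $q_J\le q_0+\sum_jG(\zeta_j)$.

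For the lower bound, put $\varrho_j^2=G(\zeta_j-\lambda_j\xi_j)$. Unrolling (14) gives a sum of nonnegative terms,
$$q_J=(q_0-\lambda_0^2)+\sum_{j=1}^J\varrho_j^2+\lambda_J^2.$$
By (13), $|\lambda_{j-1}|\le\frac35|\lambda_j|+C\varrho_j$, so $\sum_j\lambda_j^2\le Cq_J$. Finally, $\|s^j\|\le C(|\lambda_j|+\varrho_j)$ and $q_0\le q_J+\lambda_0^2$. These estimates give the lower bound. ∎

**Theorem 4.** *Let $N=2$ and $W=\frac12\mathbf 1\mathbf 1^\top$. There are absolute constants $m,L,c_0,c_1>0$ with the following property. For every sufficiently large $B$, there are quadratic costs on $\mathbb R^B$ satisfying Assumption 1 such that, for each $\alpha\in[e^{-c_1B},c_0]$, some periodic fair schedule and initial condition give unbounded iterates.*

*Proof.* Take $q=q_J$ and $\epsilon=\epsilon_J$ from Lemma 6, and let $q'$ be the extension (14). Define
$$G_1=\delta_1(u^2+\|s\|^2+s_1s_2),\qquad G_2=2G-G_1,$$
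where the absolute constant $\delta_1>0$ is small enough that $G_1\le G$. Set
$$f_i(x,s)=\tfrac12\big[q(x)-\lambda(x)^2+G_i(\lambda(x),s)\big].$$
The average of these costs is $q'/2$. Each is bounded above and below by absolute multiples of $q'=q_{J+1}$. So Assumption 1 holds with absolute constants $m$ and $L$.

Here $y_1=y_2=y$ is the average of the two estimates. If both agents update coordinate $\ell$, then $y$ takes a coordinate gradient step for $q'/2$. For $\alpha\le1/L$, cycling through a set $S$ in this way converges to $P_Sy$. In the limit,
$$x_{i,\ell}=y_\ell-\alpha\nabla_\ell f_i(y)\qquad(\ell\in S).\tag{15}$$
Thus the agents can perform the strokes.

Use the following period: stroke 1, stroke 2, one update of $s_1$ by agent 1 alone, and stroke 3. Let $y'$ and $y''$ be the averages after strokes 1 and 2. Stroke 2 does not touch $s_1$. By (15), the single update therefore changes the $s_1$ coordinate of the average by
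$$-\tfrac\alpha2\big(\nabla_{s_1}f_1(y'')-\nabla_{s_1}f_1(y')\big).$$
The period thus induces a linear map on the average. This map preserves $Z$ and acts there as
$$\xi\mapsto R_3\Big(R_2R_1\xi-\tfrac\alpha2\big\langle e_1,(R_2-I)R_1\xi\big\rangle_{G_1}e_1\Big),\qquad R_k=R_k(\epsilon).$$

At $\epsilon=\alpha=0$ it has the simple eigenvalue $-1$. Since $\xi^2-\xi^1=2n_2$ and $R_3(0)\xi^0=-\xi^2$, the derivative of this eigenvalue with respect to $\alpha$ is
$$\tfrac27\,\langle\xi^2,e_1\rangle_G\,\langle e_1,n_2\rangle_{G_1}=\tfrac27\cdot\tfrac52\cdot\big(-\tfrac{\delta_1}2\big).$$
Together with (12), this gives the eigenvalue
$$-1+\tfrac67\epsilon-\tfrac5{14}\delta_1\alpha+O(\epsilon^2+\alpha^2),$$
with absolute constants. It is below $-1$ whenever $C\epsilon\le\alpha\le c_0$, for suitable absolute $C$ and $c_0$. It is also an eigenvalue of the period map on the full state.

We used $p+3(J+1)$ coordinates, and $\epsilon\le(7/8)^J$. Adding at most two uncoupled coordinates covers every large $B$. ∎

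Fix a sufficiently large $\kappa$, and consider this network. Let $(0,\bar\alpha)$ be the largest interval of stepsizes on which (2) converges for all $B$-block problems satisfying Assumption 1 and all fair schedules. Theorems 2 and 4 give
$$\bar\alpha L=e^{-\Theta(B)}.$$

## 6 Conclusions

For smooth strongly convex problems with at least three blocks, the Distributed Block Proximal Method has a range of small stepsizes valid for every fair schedule exactly when its graph is not circular. This includes all connected undirected networks and excludes directed rings. In the convergent case the rate per epoch is of the synchronous order. The price of giving up randomness is a stepsize that, in the worst case, must be exponentially small in the number of blocks.

We have not optimized the constants depending on $W$, and Theorem 4 does not determine the sharp dependence on $\kappa$. Two-block problems on circular graphs are not settled here. Nor do we treat delays, constraints, or the nonsmooth stochastic costs allowed in [1].
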